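# EquiCache: Optimal MoE Cache Planning from Activation Frequencies via Balanced Partial Caching

Claude

*Autonomous unpublished manuscript*

## Abstract

Serving a Mixture-of-Experts (MoE) model from losslessly compressed storage overlaps SSD reads with decompression, so a layer's latency depends on which experts fire together. The cache planner of ZipMoE sees only how often each expert fires, and fills in the rest by maximum entropy. We determine exactly what the missing information costs. In ZipMoE's latency model with divisible experts, we find the best worst-case ratio between a planner that knows only frequencies and one that knows the joint routing distribution. The ratio has a closed form, about $1.33$ at representative parameters. It is attained by EquiCache, a greedy rule with three cache states. As the number of active experts grows, maximum-entropy planning is strictly worse, and co-activation statistics of any fixed order do not improve the optimal ratio. Removing the loss entirely takes exactly the memory that compression saved. Behind the exact ratio is a general theorem: for every convex latency model, some optimal planner is one fixed curve applied to rescaled frequencies.

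## 1. Introduction

Lossless compression lets a memory-limited device serve an MoE model without changing its outputs. ZipMoE (Yang et al., 2026) separates each expert into compressed exponent chunks (E-chunks) and raw sign–mantissa chunks (SM-chunks). It caches either part, both parts, or the reconstructed tensors, and it decompresses while the SSD reads what is missing. FluxMoE (Q. Liu et al., 2026) and MoE-Suika (P. Liu et al., 2026) also keep compressed experts in memory. Under such overlap, the value of caching an expert depends on its companions. Its decompression may be free beside a cache miss and fully exposed otherwise.

ZipMoE sizes its cache pools from marginal activation frequencies, using the maximum-entropy distribution with those marginals (Chen et al., 1994). The classical robustness of that distribution concerns logarithmic loss (Grünwald & Dawid, 2004) and gives no latency guarantee. Meanwhile, measured routers use markedly different expert sets in different domains (Suram, 2026). Minimizing total read plus decompression work loses at most a factor of two, and we know of no better previous guarantee.

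Existing theory addresses neighboring questions. Frequency-based caching is asymptotically optimal for certain correlated streams of single requests (Jelenković & Radovanović, 2009). The correlation gap (Agrawal et al., 2010) compares a plan built for independence with the best plan for the *worst* joint distribution. Abdallah & Wajc (2026) compare correlation-blind and correlation-aware algorithms for prophet inequalities. Our benchmark is the best cache for the *true* router:

*How much latency must a compression-aware cache lose by knowing how often experts fire, but not which ones fire together?*

We answer this question exactly. First, we present EquiCache and prove that no frequency-based planner has a better ratio, for any number of active experts (Theorem 3.1). Second, we characterize the achievable ratios for all convex latency models (Theorem 3.2). Applied to layers in which GPU execution hides decompression, this gives a different optimal rule, which caches each expert in proportion to its frequency (Theorem 3.3). Finally, we quantify three alternatives: maximum entropy, richer statistics, and extra memory (Theorems 5.1–5.3).

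## 2. Background and Motivation

### 2.1 Compression States and Layer Latency

**States.** In the notation of Yang et al., $\rho$ is the compression ratio of the exponent bits and $u$ is the time to read an SM-chunk. Each tensor has $K$ E-chunks, each taking time $c$ to decompress on one of $L$ threads. We take an expert's sign–mantissa bytes as the unit of memory and their read time as the unit of time. Put
$$\sigma=1+\rho,\qquad \tau=\frac{Kc}{Lu}.$$
A state is a triple $z=(r,d,m)$:

| State | Read time $r$ | Decompression time $d$ | Memory $m$ |
|---|---|---|---|
| $\mathcal F$: full tensors | $0$ | $0$ | $2$ |
| $\mathcal C$: both chunk types | $0$ | $\tau$ | $\sigma$ |
| $\mathcal S$: SM-chunks | $\rho$ | $\tau+\eta$ | $1$ |
| $\mathcal E$: E-chunks | $1$ | $\tau$ | $\rho$ |
| $\mathcal M$: nothing | $\sigma$ | $\tau+\eta$ | $0$ |

**Latency.** A layer whose $k$ active experts have states $z_1,\dots,z_k$ takes time
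$$T(z_1,\dots,z_k)=\max\Big\{\sum_j r(z_j),\ \sum_j d(z_j)\Big\}.\tag{1}$$
With $\eta=\rho/L$, this is exactly the estimate used by ZipMoE's planner (Yang et al., 2026, Algorithm 3). With $\eta=0$ it describes a dedicated I/O thread, and it is within one chunk of the optimal time to read and decompress the experts (Lemma D.1). We assume
$$0<\rho<1,\qquad 0<\tau\le 1,\qquad 0\le\eta<\rho\tau .$$
For $\eta=\rho/L$, this says that $L$ threads keep up with the SSD while one thread does not, which is the regime Yang et al. report.

**Partial Caching.** Different portions of an expert may be in different states, so the state space $Z$ is the convex hull of the five rows. Splitting experts is an established idea. MoEpic (Yan et al., 2025) splits them to balance loading against computation, and FluxMoE divides a layer's weights to balance transfer against decompression.

### 2.2 Routers and Planners

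A *router* is a distribution $P$ on the $k$-subsets $A$ of $n$ experts. Its *frequencies* are $f_i=P(i\in A)$. A *plan* $z\in Z^n$ has
$$\mathrm{Mem}(z)=\sum_i m(z_i),\qquad \mathrm{Lat}_P(z)=\mathbb E_{A\sim P}\,T\big((z_i)_{i\in A}\big).$$
It is *feasible* for budget $W$ if $\mathrm{Mem}(z)\le W$. Let $\mathrm{OPT}(P,W)$ be the least latency of a feasible plan.

A *planner* maps $(f,W)$ to a feasible plan. It may use randomness and unlimited computation. It is *$R$-competitive* if its expected latency is at most $R\cdot\mathrm{OPT}(P,W)$ for all $n$, $P$ and $W$. We write $R_k$ for the infimum of the achievable ratios.

### 2.3 What Frequencies Hide

Let $\rho=\tau=1/2$, $\eta=0$, $k=3$ and $W=21/2$. There are nine experts: two warm triples $U,V$ and one cold triple. With probability $2/5$ the router activates $U$. Otherwise it activates two random experts of $V$ and one random cold expert.

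**(I) Equally Frequent Experts Need Different States.** Put $U$ in $\mathcal F$ and $V$ in $\mathcal C$. Reading the cold expert hides all decompression, and the expected latency is $9/10$.

**(II) No Planner Can Tell Them Apart.** Every warm expert has frequency $2/5$, so exchanging $U$ and $V$ preserves $f$. Take any feasible plan, with mean warm state $(r,d,m)$ and mean cold state $(r',d',m')$. The table gives $r+d\ge2-m$ and $r'\ge\frac32-m'$. Averaged over the two routers, the latency is therefore at least
$$\tfrac25\cdot3d+\tfrac35(2r+r')\ \ge\ \tfrac{33}{10}-\tfrac15(6m+3m')\ \ge\ \tfrac65 .$$
Every planner thus loses a factor $4/3$. We will see that this is the worst case on this hardware.

## 3. EquiCache Design

### 3.1 The Balanced State

EquiCache uses the state
$$\mathcal B=\tau\mathcal E+(1-\tau)\mathcal C=(\tau,\ \tau,\ \sigma-\tau).$$
This state holds all E-chunks and a fraction $1-\tau$ of the sign–mantissa bytes, so reading and decompression take equally long. Define
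$$\beta=\frac{\tau}{1-\rho+\tau},\qquad \kappa=\frac{\tau+\eta}{\sigma}.$$
Both numbers lie in $(0,1)$.

**Pool Planning.** All experts start in $\mathcal M$. Upgrading expert $i$ to $\mathcal B$ has priority $f_i$, and upgrading it from $\mathcal B$ to $\mathcal F$ has priority $\beta f_i$. EquiCache buys upgrades in priority order until the memory runs out. Every state it uses has $r\ge d$, so its latency is the same for all routers with frequencies $f$. Appendix A gives the pseudocode, and Appendix C proves the following.

**Theorem 3.1.** *For every $k$, EquiCache is $R_k$-competitive and hence optimal among all planners. Moreover,*
$$R_k\le R^*:=1+(1-\beta)(1-\kappa)=1+\frac{(1-\rho)(1+\rho-\tau-\eta)}{(1+\rho)(1-\rho+\tau)},$$
*with equality whenever $k\tau+\eta\ge\sigma$.*

### 3.2 Planning Curves

Optimality follows from a principle that does not depend on (1). In this subsection, $Z$ is any compact convex subset of a Euclidean space, and $m$ is affine on $Z$ with minimum $0$. The latency $T:Z^k\to[0,\infty)$ is any continuous, convex, symmetric function.

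A *curve* is a map $\zeta:(0,\infty)\to Z$. It induces a planner that gives expert $i$ the state $\zeta(\lambda/f_i)$, with the single number $\lambda$ tuned to the budget. (Lemma B.1 handles jumps and limiting values.) EquiCache arises from the curve that steps from $\mathcal F$ to $\mathcal B$ at $\beta$, and from $\mathcal B$ to $\mathcal M$ at $1$.

Call $\zeta$ *$R$-admissible* if, for all $g\in(0,\infty)^k$ and $z\in Z^k$,
$$T\big(\zeta(g_1),\dots,\zeta(g_k)\big)+\sum_j g_j\,m(\zeta(g_j))\ \le\ R\,T(z)+\sum_j g_j\,m(z_j).\tag{2}$$

**Theorem 3.2.** *For every $R\ge1$, an $R$-competitive planner exists if and only if an $R$-admissible curve exists. Every $R$-admissible curve induces a deterministic $R$-competitive planner.*

For worst-case performance, the shape of the frequency profile therefore matters only through $\lambda$. The proof is in Appendix B.

Inequality (2) is modeled on smoothness arguments for the price of anarchy (Roughgarden, 2015). Curves resemble the oblivious algorithms of Feige & Jozeph (2010), who also combine a minimax argument with a disjoint union of instances. Our hard instances use element copies, as do those of Agrawal et al. (2010).

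### 3.3 GPU-Bound Layers

Return to the states of Section 2.1. Suppose each active expert also needs GPU time $\pi$, overlapped with the other work, so that the latency is $\max\{T,k\pi\}$. Assume $\tau+\eta\le\pi<\sigma$, which means that execution hides decompression but not a full miss. Put
$$\theta=\frac{\pi}{\sigma},\qquad q=\frac{\sqrt{1-\theta}}{\sqrt\theta+\sqrt{1-\theta}} .$$

**Proportional Caching.** Cache a fraction $\min\{1,q^2f_i/\lambda\}$ of the compressed expert if $f_i>\lambda$, and nothing if $f_i<\lambda$. Experts with $f_i=\lambda$ receive a fraction in $[0,q^2]$ that fills the budget.

**Theorem 3.3.** *In this model, proportional caching is $(1+q^2)$-competitive for every $k$. If $k\theta$ is an integer, no planner does better, and every $(1+q^2)$-admissible curve uses infinitely many states.*

For example, $\theta=1/2$ gives the ratio $5/4$. The proof is in Appendix D.1.

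## 4. Implementation

EquiCache takes $O(n\log n)$ time and does not need to know $k$. Its pools are contiguous intervals of frequency ranks, so it fits ZipMoE's rank-based dispatching. At most one expert lies outside $\{\mathcal F,\mathcal B,\mathcal M\}$. The state $\mathcal B$ splits only uncompressed bytes and requires no change to the codec. We have not built a prototype.

## 5. Evaluation

Our evaluation is analytical and uses the latency (1). The proofs are in Appendices D.2–D.4.

**Maximum-Entropy Planning.** A *maximum-entropy planner* minimizes latency under the maximum-entropy router with frequencies $f$. It may search any set of feasible plans that includes filling $\mathcal C$ in frequency order. This covers ZipMoE's grid search with the $\mathcal C$ pool enabled, as well as exact optimization over all of $Z^n$.

**Theorem 5.1.** *As $k\to\infty$, there are instances on which every maximum-entropy planner has at least $2-\kappa-O(k^{-1/4})$ times the latency of EquiCache.*

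Note that $2-\kappa>R^*$. In the other direction, EquiCache never has more than $R^*$ times the latency of any feasible plan.

**Richer Statistics.** A natural remedy is to record pairwise co-activation counts. Call a planner *$t$-wise informed* if it sees $P(S\subseteq A)$ for every set $S$ of at most $t$ experts.

**Theorem 5.2.** *Fix $t\ge2$ and $1\le R<R^*$. For all sufficiently large $k$, no $t$-wise informed planner is $R$-competitive.*

**Extra Memory.** Another remedy is a larger cache.

**Theorem 5.3.** *Assume $(k-1)(\sigma-\tau-\eta)\ge\tau$. A planner with memory $\alpha W$ can guarantee latency at most $\mathrm{OPT}(P,W)$ for all $P$ and $W$ if and only if $\alpha\ge2/(1+\rho)$. EquiCache attains this threshold.*

The threshold is the size of a full expert divided by the size of a compressed one.

**Numerical Values.** Yang et al. report compressed model sizes of 68% with ZSTD and 74% with LZ4HC, which give $\rho=0.36$ and $\rho=0.48$. They find that decompression overtakes the SSD at about three threads. For illustration we set $\tau=3/L$ and $\eta=\rho/L$.

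| $\rho$ | $L$ | Optimal ratio $R^*$ | Exact for | Maximum-entropy lower bound, $k\to\infty$ |
|---|---|---|---|---|
| 0.36 | 4 | 1.18 | $k\ge2$ | 1.38 |
| 0.36 | 6 | 1.33 | $k\ge3$ | 1.59 |
| 0.36 | 12 | 1.57 | $k\ge6$ | 1.79 |
| 0.48 | 6 | 1.31 | $k\ge3$ | 1.61 |

## 6. Discussion

**Scope.** These are worst-case results for a static cache of one layer, with any number of experts allowed. They are not predictions of measured speedups. Theorems 5.1 and 5.2 need large $k$, and we make no corresponding claim for top-4 or top-6 routing.

**Open Questions.** We have not determined the optimal ratio when experts cannot be split beyond the five original states. For GPU times $0<\pi<\tau+\eta$, Theorem 3.2 characterizes the ratio, but we have no closed form.

## 7. Conclusion

Planning a compression-aware cache from frequencies has an exact worst-case price. A greedy rule that balances reading against decompression within each expert pays this price and no more. For every convex latency model, finding an optimal planner reduces to finding a single curve.

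## References

- Abdallah, S. and Wajc, D. Price of ignorance in pairwise-independent prophet inequalities. arXiv:2612.01408, 2026.
- Agrawal, S., Ding, Y., Saberi, A., and Ye, Y. Correlation robust stochastic optimization. *SODA*, 2010.
- Chen, X.-H., Dempster, A. P., and Liu, J. S. Weighted finite population sampling to maximize entropy. *Biometrika* 81(3), 1994.
- Feige, U. and Jozeph, S. Oblivious algorithms for the maximum directed cut problem. arXiv:1010.0406, 2010.
- Grünwald, P. D. and Dawid, A. P. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Annals of Statistics* 32(4), 2004.
- Jelenković, P. R. and Radovanović, A. Asymptotic optimality of the static frequency caching in the presence of correlated requests. arXiv:0903.4898, 2009.
- Liu, P. et al. MoE-Suika: Reusing quantized draft weights for lossless MoE expert offloading. arXiv:2612.32217, 2026.
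- Liu, Q. et al. FluxMoE: Decoupling expert residency for high-performance MoE serving. arXiv:2604.02715, 2026.
- Roughgarden, T. Intrinsic robustness of the price of anarchy. *Journal of the ACM* 62(5), 2015.
- Sion, M. On general minimax theorems. *Pacific Journal of Mathematics* 8(1), 1958.
- Suram, S. R. Cacheable by design? Training Mixture-of-Experts routers for locality against the edge memory-bandwidth wall. arXiv:2608.18261, 2026.
- Yan, J., Liu, J., Xu, H., and Huang, L. Accelerating Mixture-of-Expert inference with adaptive expert split mechanism. arXiv:2509.08342, 2025.
- Yang, Y., Zhao, Y., Yang, P., Wang, S., and Zhou, Z.-H. ZipMoE: Efficient on-device MoE serving via lossless compression and cache-affinity scheduling. *ICML*, 2026. arXiv:2601.21198.

## A. EquiCache's Cache Pool Planning

**Algorithm 1.** *Input:* frequencies $f$ and budget $W$. *Output:* a feasible plan.

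1. Put every expert in $\mathcal M$.
2. For each $i$ with $f_i>0$, create two upgrades:
   - $\mathcal M\to\mathcal B$, with size $\sigma-\tau$ and priority $f_i$;
   - $\mathcal B\to\mathcal F$, with size $1-\rho+\tau$ and priority $\beta f_i$.
3. Apply the upgrades in non-increasing order of priority while they fit.
4. If an upgrade does not fit, apply the fraction of it that does, and stop.

Since $\beta<1$, each expert's upgrades are applied in the correct order.

## B. Theoretical Analysis of Planning Curves

This section uses the general setting of Section 3.2.

**Lemma B.1.** *An $R$-admissible curve induces a deterministic $R$-competitive planner.*

*Proof.* Give experts with $f_i=0$ a state of zero memory and discard them. For $\lambda>0$, let $z^\lambda_i=\zeta(\lambda/f_i)$.

Take any router $P$ with frequencies $f$, and an optimal plan for $P$. Apply (2) to each active set, with $g_i=\lambda/f_i$ and the optimal plan on the right. Taking expectations shows that $z=z^\lambda$ satisfies
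$$\mathrm{Lat}_P(z)+\lambda\,\mathrm{Mem}(z)\le R\cdot\mathrm{OPT}(P,W)+\lambda W.\tag{3}$$
By continuity, (3) holds on the closure $H$ of $\{(\lambda,z^\lambda):\lambda>0\}$ in $(0,\infty)\times Z^n$.

Let $\Lambda_{\le}$ be the set of $\lambda$ for which some $(\lambda,z)\in H$ has $\mathrm{Mem}(z)\le W$. Define $\Lambda_\ge$ likewise. These sets cover $(0,\infty)$, and they are closed in it because $Z^n$ is compact.

*Case I: both sets are nonempty.* By connectedness they share a point $\lambda$. Some convex combination of the two corresponding plans has memory exactly $W$. It satisfies (3) by convexity, so its latency is at most $R\cdot\mathrm{OPT}$.

*Case II: $\Lambda_\ge$ is empty.* Every $z^\lambda$ is feasible. By (3), a limit point as $\lambda\to0$ has latency at most $R\cdot\mathrm{OPT}$.

*Case III: $\Lambda_\le$ is empty.* Then (3) gives $\mathrm{Lat}_P(z^\lambda)\le R\cdot\mathrm{OPT}$ and $\mathrm{Mem}(z^\lambda)\le W+R(\max T)/\lambda$. Take a limit point as $\lambda\to\infty$.

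In each case the plan depends only on $f$ and $W$. ∎

**Lemma B.2 (Hard Family).** *Suppose no $R$-admissible curve exists. Then there are $\varepsilon>0$, a budget $W$, and routers $P_1,\dots,P_J$ with the same frequencies and the same optimum $\mathrm{OPT}$, such that every feasible plan $y$ satisfies*
$$\frac1J\sum_{a=1}^J\mathrm{Lat}_{P_a}(y)\ge R\cdot\mathrm{OPT}+\varepsilon .$$

*Proof.* **A finite certificate.** Let $\Delta_{g,z}(\zeta)$ be the left side of (2) minus the right side. The space of curves is compact in the product topology, and the open sets $\{\Delta_{g,z}>0\}$ cover it. Choose a finite subcover, indexed by $(g^\ell,z^\ell)$ for $1\le\ell\le s$. Let $G$ be the finite set of values $g^\ell_j$.

The functions $\Delta_{g^\ell,z^\ell}$ are continuous and convex on the compact convex set $Z^G$, and their maximum is positive everywhere. The minimax theorem (Sion, 1958) exchanges minimum and maximum for a continuous convex–concave function on compact convex sets. It yields a probability vector $p$ and $\varepsilon>0$ with
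$$\sum_\ell p_\ell\,\Delta_{g^\ell,z^\ell}(\zeta)\ge\varepsilon\qquad\text{for all }\zeta\in Z^G.\tag{4}$$
After halving $\varepsilon$, uniform continuity preserves (4) under small changes to $p$ and to the values in $G$. We may therefore assume that all these numbers are positive rationals. Choose $N$ so that every $Np_\ell g^\ell_j$ is an integer.

**The routers.** Create disjoint groups $U_{\ell j}$ with $|U_{\ell j}|=Np_\ell g^\ell_j$. The router $P$ draws $\ell$ from $p$ and activates one uniformly random expert from each of $U_{\ell1},\dots,U_{\ell k}$. An expert in $U_{\ell j}$ has frequency $1/(Ng^\ell_j)$. Set
$$W=N\sum_\ell p_\ell\sum_jg^\ell_j\,m(z^\ell_j).$$
Giving $U_{\ell j}$ the state $z^\ell_j$ is feasible, so $\mathrm{OPT}\le\sum_\ell p_\ell T(z^\ell)$.

For $\gamma\in G$, let class $\gamma$ be the union of the groups with $g^\ell_j=\gamma$. Let $P_1,\dots,P_J$ be the images of $P$ under all permutations of the experts that preserve every class. They have the same frequencies and the same optimum.

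**The bound.** Given a feasible $y$, let $\zeta(\gamma)$ be its mean state on class $\gamma$. Under a uniformly random permutation, the expert drawn from $U_{\ell j}$ becomes uniform on its class. Jensen's inequality gives
$$\frac1J\sum_a\mathrm{Lat}_{P_a}(y)\ge\sum_\ell p_\ell\,T\big(\zeta(g^\ell_1),\dots,\zeta(g^\ell_k)\big).$$
Since $m$ is affine, $N\sum_\ell p_\ell\sum_jg^\ell_j\,m(\zeta(g^\ell_j))=\mathrm{Mem}(y)\le W$. Combined with (4), this shows that the right side above is at least $R\sum_\ell p_\ell T(z^\ell)+\varepsilon$. ∎

**Theorem 3.2 (Restated).** *An $R$-competitive planner exists if and only if an $R$-admissible curve exists, and every such curve induces a deterministic one.*

*Proof.* Lemma B.1 gives one direction. If there is no admissible curve, take the routers of Lemma B.2. A planner outputs the same distribution over plans for all of them. On at least one, its expected latency exceeds $R\cdot\mathrm{OPT}$. ∎

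## C. Theoretical Analysis of EquiCache

We return to the states of Section 2.1 and the latency (1).

**Lemma C.1.** *Every $(r,d,m)\in Z$ satisfies*
$$\text{(a) } r\ge\sigma-m,\qquad\text{(b) }\beta r+(1-\beta)d\ge\beta(2-m),\qquad\text{(c) } d\ge\kappa r .$$

*Proof.* It suffices to check the five states, and $\mathcal F$ is immediate. The other four have $r+m=\sigma$ and $d\ge\tau$. This gives (a), and it gives (b) because $(1-\beta)\tau=\beta(1-\rho)$. Inequality (c) is an equality at $\mathcal M$ and is clear at $\mathcal S$ and $\mathcal C$. At $\mathcal E$ it reads $\tau\ge\kappa$, which follows from $\eta<\rho\tau$. ∎

**Definition C.2.** For $0\le m\le2$, let $h(m)=\max\{\sigma-m,\ \beta(2-m)\}$. Let $\Gamma_k$ be the least constant such that $\sum_jh(m(z_j))\le\Gamma_kT(z)$ for all $z\in Z^k$.

**Lemma C.3.** *For every router with frequencies $f$, the latency of EquiCache equals*
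$$\min\Big\{\sum_if_i\,h(m_i):\ 0\le m_i\le2,\ \sum_im_i\le W\Big\}.$$

*Proof.* The two pieces of $h$ meet at $m=\sigma-\tau$, with value $\tau$. On the segments $\mathcal{MB}$ and $\mathcal{BF}$ we thus have $r=h(m)$ and $d\le r$. A plan on these segments has latency $\sum_if_ih(m_i)$. The slopes of $f_ih$ are $-f_i$ and $-\beta f_i$, so Algorithm 1 is the standard greedy solution of this fractional knapsack problem. ∎

**Lemma C.4.** *We have $\Gamma_k\le R^*$, with equality if $k\tau+\eta\ge\sigma$.*

*Proof.* Every state satisfies
$$h(m)\le\big(1-(1-\beta)\kappa\big)\,r+(1-\beta)\,d .$$
For the first piece of $h$, use Lemma C.1(a) and (c). For the second, use (b) and $\kappa<1$. The two coefficients are nonnegative and sum to $R^*$, so summing over $k$ states gives $\Gamma_k\le R^*$.

If $k\tau+\eta\ge\sigma$, then $k\ge2$ and
$$x=\frac{\sigma-\tau-\eta}{(k-1)\tau}\in(0,1].$$
Take one state $\mathcal M$ and $k-1$ states $x\mathcal C+(1-x)\mathcal F$. Both sums in (1) equal $\sigma$, while
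$$\sum_jh(m(z_j))=\sigma+(k-1)x\,\beta(1-\rho)=\sigma+(1-\beta)(\sigma-\tau-\eta)=R^*\sigma .\qquad∎$$

**Lemma C.5.** *If an $R$-admissible curve $\zeta$ exists, then $R\ge\Gamma_k$.*

*Proof.* Write $\zeta(\beta)=(r,d,m)$. Apply (2) with every $g_j=\beta$ and every $z_j=\mathcal F$. With Lemma C.1(b), this gives
$$\max\{r,d\}\le\beta(2-m)\le\beta r+(1-\beta)d .$$
Hence $r=d$ and $r+\beta m=2\beta$. Lemma C.1(a) also gives $r(\zeta(1))+m(\zeta(1))\ge\sigma$.

Now take any $z\in Z^k$ and write $m_j=m(z_j)$. Set $g_j=1$ if $h(m_j)=\sigma-m_j$, and $g_j=\beta$ otherwise. In both cases,
$$h(m_j)+g_jm_j\le r(\zeta(g_j))+g_j\,m(\zeta(g_j)).$$
Sum over $j$, bound the total read time by $T(\zeta(g_1),\dots,\zeta(g_k))$, and apply (2). The result is $\sum_jh(m_j)\le R\,T(z)$. ∎

**Theorem 3.1 (Restated).** *EquiCache is $R_k$-competitive, and $R_k\le R^*$ with equality if $k\tau+\eta\ge\sigma$.*

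*Proof.* Let $z^*$ be an optimal plan for $P$. By Lemma C.3, the latency of EquiCache is at most
$$\sum_if_i\,h(m(z^*_i))=\mathbb E_{A\sim P}\sum_{i\in A}h(m(z_i^*))\le\Gamma_k\cdot\mathrm{OPT}(P,W).$$
By Theorem 3.2 and Lemma C.5, no planner has a ratio below $\Gamma_k$. Thus $R_k=\Gamma_k$, and Lemma C.4 finishes the proof. ∎

## D. Extended Results

### D.1 GPU-Bound Layers

*Proof of Theorem 3.3.* Every state has $d\le\pi$, so decompression never determines the latency. By Lemma C.1(a), replacing a state by $x\mathcal C+(1-x)\mathcal M$ with $x=\min\{1,m/\sigma\}$ increases neither $r$ nor $m$. After dividing time and memory by $\sigma$, we may take
$$Z=[0,1],\qquad m(x)=x,\qquad T(x)=\max\Big\{\sum_j(1-x_j),\ k\theta\Big\}.$$
Let $a=q^2+(1-q)^2$. Then $a\theta=(1-q)^2$ and $a(1-\theta)=q^2$.

**Upper bound.** Proportional caching is induced by $\zeta(g)=\min\{1,q^2/g\}$ for $g\le1$ and $\zeta(g)=0$ for $g>1$. Let $R=1+q^2$. We verify (2) for each branch of the maximum on its left side.

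First, $R\,T(x)\ge k\theta+q^2\sum_j(1-x_j)$. Hence
$$R\,T(x)+\sum_jg_jx_j\ge k\theta+\sum_j\min\{q^2,g_j\}\ge k\theta+\sum_jg_j\zeta(g_j).$$
Second, $R\,T(x)\ge ak\theta+(R-a)\sum_j(1-x_j)$, where $R-a=1-(1-q)^2$. Hence
$$R\,T(x)+\sum_jg_jx_j\ge\sum_j\min\{1,\ (1-q)^2+g_j\}.$$
It remains to show that $1-\zeta(g)+g\zeta(g)\le\min\{1,(1-q)^2+g\}$. This is clear for $g>1$. For $g\le1$, the left side is at most $1$ and equals $g+(1-g)(1-\zeta(g))$. The last product vanishes for $g\le q^2$, and otherwise equals $1+q^2-g-q^2/g\le(1-q)^2$.

**Lower bound.** Let $\zeta$ be any $R$-admissible curve, and let $0<\gamma<1$. Take $x_j=0$ in the first $k\theta$ slots and $x_j=1$ in the others, so that $T(x)=k\theta$. We apply (2) twice.

- Take $g_j=1$ in the first slots and $g_j=\gamma$ in the others. The read branch gives $(1-\theta)(1-\gamma)(1-\zeta(\gamma))\le(R-1)\theta$.
- Take $g_j=\gamma$ in the first slots and let $g_j\to0$ in the others. The GPU branch gives $\gamma\zeta(\gamma)\le R-1$.

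At $\gamma=q$ these bounds yield
$$R-1\ge\max\Big\{q^2\,\frac{1-\zeta(q)}{1-q},\ q\,\zeta(q)\Big\}\ge q^2 .$$
By Theorem 3.2, no planner beats $1+q^2$.

If $R=1+q^2$, the two bounds read $1-(1-q)^2/(1-\gamma)\le\zeta(\gamma)\le q^2/\gamma$. Both outer functions have value $q$ and slope $-1$ at $\gamma=q$. So $\zeta'(q)=-1$, and $\zeta$ takes infinitely many values. ∎

### D.2 Maximum-Entropy Planning

*Proof of Theorem 5.1.* Let $p=\tau/(\sigma-\eta)\in(0,1)$. Take $n_1$ hot experts and $n_2$ cold experts, where
$$n_1=k^2,\qquad n_2=\Big\lceil(1+k^{-1/4})\frac{p\,n_1}{1-p}\Big\rceil,\qquad W=\sigma n_1 .$$
With probability $p$, the router $P$ activates a uniform $k$-subset of the cold experts. Otherwise it activates a uniform $k$-subset of the hot experts. The hot and cold frequencies are $f_1=(1-p)k/n_1$ and $f_2=pk/n_2$, so $f_1-f_2\ge k^{-1/4}f_2$.

**The maximum-entropy model.** The maximum-entropy router has the form $Q(A)\propto\prod_{i\in A}w_i$ with positive weights (Chen et al., 1994). The covariance of the events $i\in A$ and $j\in A$ is a positive multiple of $e_{k-2}e_k-e_{k-1}^2$, where $e_s$ denotes the elementary symmetric polynomials in the other weights. This is nonpositive by Newton's inequalities. Under $Q$, the number $X$ of active cold experts therefore has mean $pk$ and variance at most $k$.

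Filling $\mathcal C$ in frequency order caches exactly the hot experts. This plan has latency
$$\max\{\sigma X,\ k\tau+\eta X\}=\sigma X+(\sigma-\eta)(pk-X)_+ .$$
So the planner's output $y$ satisfies $\mathrm{Lat}_Q(y)\le\sigma pk+\sigma\sqrt k$.

**The true latency.** Let $I_1$ and $I_2$ be the expected read times of the hot and cold experts under $y$. Let $D_1$ be the expected decompression time of the hot experts. These are the same under $P$ and $Q$. If $y$ spends memory $w$ on cold experts, Lemma C.1(a) and the bound on $\mathrm{Lat}_Q(y)$ give
$$I_1\ge f_1w,\qquad I_2\ge\sigma pk-f_2w,\qquad I_1+I_2\le\sigma pk+\sigma\sqrt k .$$
Thus $f_2w\le\sigma k^{3/4}$. It follows that $I_2\ge\sigma pk-O(k^{3/4})$ and $I_1=O(k^{3/4})$. By Lemma C.1(b),
$$\beta I_1+(1-\beta)D_1\ge\beta f_1(2n_1-W)=(1-\beta)\,\tau(1-p)k .$$
The router $P$ never mixes hot and cold experts. Using $\tau(1-p)=\sigma p(1-\kappa)$, we obtain
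$$\mathrm{Lat}_P(y)\ge I_2+D_1\ge(2-\kappa)\,\sigma pk-O(k^{3/4}).$$

**Comparison.** Dividing memory equally gives each expert $\sigma(1-p)-O(k^{-1/4})$. Since $\sigma p\ge\tau$, we have $h(\sigma(1-p))=\sigma p$. By Lemma C.3, EquiCache has latency at most $\sigma pk+O(k^{3/4})$. ∎

### D.3 Richer Statistics

*Proof of Theorem 5.2.* We add rare, large bursts to a hard family. The bursts equalize the low-order statistics while contributing little latency.

Fix $k_0$ with $k_0\tau+\eta\ge\sigma$. By Lemmas C.4 and C.5, no $R$-admissible curve exists for $k_0$. Take $P_1,\dots,P_J$ on $n$ experts, together with $W$, $\mathrm{OPT}$ and $\varepsilon$, from Lemma B.2. By compactness there is $\delta>0$ such that
$$\mathrm{Mem}(y)\le W+\delta\quad\Longrightarrow\quad\frac1J\sum_a\mathrm{Lat}_{P_a}(y)\ge R\cdot\mathrm{OPT}+\frac\varepsilon2.\tag{5}$$

**Matching moments.** For a large integer $\Lambda$, solve the Vandermonde system
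$$\sum_{\ell=1}^tb_\ell\,\ell=0,\qquad\sum_{\ell=1}^tb_\ell\,\ell^{e}=-\Lambda^{-e}\quad(2\le e\le t).$$
Its solution has $|b_\ell|=O(\Lambda^{-2})$. Let $\mu_a^{s}$ be the law of the vector $s\mathbf 1_A\in\mathbb Z_{\ge0}^n$ for $A\sim P_a$. Define
$$\nu_a=\mu_a^1+\sum_\ell b_\ell\,\mu_a^{\ell\Lambda}+\sum_{a'=1}^J\sum_\ell|b_\ell|\,\mu_{a'}^{\ell\Lambda}.$$
Then $\nu_a\ge\mu^1_a$. Writing $|x|=\sum_ix_i$, we also have $\int|x|\,d(\nu_a-\mu_a^1)=O(1/\Lambda)$.

A monomial $\phi$ of degree $e\le t$ integrates against the first two terms of $\nu_a$ to
$$\Big(1+\sum_\ell b_\ell(\ell\Lambda)^e\Big)\,\mathbb E_{P_a}\phi(\mathbf 1_A).$$
This vanishes for $e\ge2$. For $e\le1$ it is independent of $a$, because the frequencies agree. Hence all the $\nu_a$ have the same total mass $V$ and the same moments up to order $t$.

**The new routers.** Fix any $k\ge t\Lambda k_0$ and any integer $N\ge\max\{k,2k/\delta\}$. Replace each expert by $N$ copies, add $k$ padding experts, and set $W'=NW+2k$.

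The router $P'_a$ draws $x$ from $\nu_a/V$. It then independently chooses a uniform set of $x_i$ copies of each expert $i$, and a uniform set of $k-|x|$ padding experts.

Let $S$ contain $s_i$ copies of each expert $i$ and $s_0$ padding experts. Given $x$, all of $S$ is active with probability
$$\frac{(k-|x|)_{s_0}}{(k)_{s_0}}\prod_{i=1}^n\frac{(x_i)_{s_i}}{(N)_{s_i}},$$
where $(\cdot)_s$ is the falling factorial. This is a polynomial in $x$ of degree $|S|$. All the $P'_a$ therefore have the same $t$-wise statistics.

**The ratio.** Put the padding in $\mathcal F$, and let the copies inherit an optimal plan for $P_a$. Every state has $r,d\le\sigma$, so
$$V\cdot\mathrm{OPT}(P'_a,W')\le\mathrm{OPT}+O(1/\Lambda),$$
with a constant independent of $k$ and $N$.

Conversely, take any feasible plan $y$ and average it over the copies of each expert to get $\bar y\in Z^n$. Then $\mathrm{Mem}(\bar y)\le W+\delta$. Dropping the bursts and the padding, and applying Jensen's inequality, gives $V\cdot\mathrm{Lat}_{P'_a}(y)\ge\mathrm{Lat}_{P_a}(\bar y)$.

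Choose $\Lambda$ so that the $O(1/\Lambda)$ term is below $\varepsilon/(2R)$. A $t$-wise informed planner behaves identically on all the $P'_a$. By (5), it exceeds the ratio $R$ on one of them. ∎

### D.4 Extra Memory

*Proof of Theorem 5.3.* **Sufficiency.** Let an optimal plan have states $(r_i,d_i,m_i)$, and set $m_i'=\min\{2,2m_i/\sigma\}$. These values sum to at most $2W/\sigma$. The function $h$ is convex with $h(0)=\sigma$ and $h(2)=0$, so $h(m'_i)\le(\sigma-m_i)_+\le r_i$. By Lemma C.3, EquiCache has latency at most $\sum_if_ir_i\le\mathrm{OPT}(P,W)$.

**Necessity.** Let $\alpha<2/\sigma$. Take $J\ge2$ groups of $k$ warm experts, and $N$ cold experts. Put
$$p=\frac1{1+k(J-1)},\qquad W=2k+\sigma k(J-1).$$
Fix $J$ so large that $\mu:=\alpha W/(kJ)<2$.

With probability $p$, the router $P_a$ activates group $a$. Otherwise it activates one uniform warm expert outside group $a$ and a uniform $(k-1)$-subset of the cold experts. Every warm expert has frequency $p$, so $f$ does not depend on $a$.

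Put group $a$ in $\mathcal F$ and the other groups in $\mathcal C$. By the assumption on $k$, reading hides decompression. Hence $\mathrm{OPT}(P_a,W)\le(1-p)(k-1)\sigma$.

Now take any plan with memory at most $\alpha W$. Its mean warm state $(r,d,m)$ has $m\le\mu$. By Lemma C.1(a), its latency averaged over $a$ is at least
$$pk\,d+(1-p)\,r+(1-p)(k-1)\Big(\sigma-\frac{\alpha W}N\Big).$$
By Lemma C.1(b), the first two terms total at least $p(r+d)\ge p\beta(2-\mu)$. This is positive and independent of $N$. For large $N$, every planner therefore exceeds $\mathrm{OPT}(P_a,W)$ on some $P_a$. ∎

### D.5 Accuracy of the Latency Model

**Lemma D.1.** *Suppose $\eta=0$ and no E-chunk is split. With one I/O thread and $L$ workers, the least time needed to read and decompress the active experts lies between $T$ and $T$ plus the decompression time of one chunk.*

*Proof.* This is a standard list-scheduling argument. The lower bound holds because $T$ is the larger of the I/O load and the average worker load.

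For the upper bound, let $v$ and $\bar c$ be the read and decompression times of one E-chunk in our units. Suppose $n_E$ such chunks must be read and $n_D\ge n_E$ must be decompressed. Read the E-chunks first; all reading ends by time $T$. Deal the chunks cyclically to the workers in order of availability.

A worker's last busy period begins when one of its chunks becomes available. If that is time $0$, the period ends by $n_D\bar c/L+\bar c\le T+\bar c$. If it is the time $iv$ at which the $i$-th read completes, the period ends by
$$iv+\frac{(n_E-i)\,\bar c}{L}+\bar c\ \le\ n_E\max\Big\{v,\frac{\bar c}L\Big\}+\bar c\ \le\ T+\bar c .\qquad∎$$
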